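\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}

\begin{document}
\title{The Delay--Complexity Tradeoff of Coding over Broadcast Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant-rate packet stream is broadcast to $n$ receivers over Markov erasure channels that are i.i.d.\ across receivers and can produce erasure bursts of any length. Rateless block codes need a block size, and hence a delay, of order $\log n$. Moving window codes have bounded mean delay but spend order $\log n$ operations per packet. We determine the tradeoff between mean delay and average encoding work at every fixed rate below capacity. For all $D$ between a constant and $n$, the least number of two-input operations per packet that achieves mean delay $D$ is $\log^*n-\log^*D$, up to an additive constant. Bounded delay therefore costs $\log^*n+O(1)$ operations per packet. The lower bound allows nonlinear codes and arbitrary channel feedback. The matching code uses only XORs, two feedback bits per $\Theta(\log n)$ slots, and constant average work at each receiver. A sharper law holds for encoders that have a large constant workspace and whose memory accesses do not depend on packet contents. With a non-integer budget of $\kappa>1$ memory reads per packet, their optimal mean delay has the order of the $\lfloor\kappa\rfloor$-times iterated logarithm of $n$.
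\end{abstract}

\section{Introduction}
We study a transmitter that must deliver every packet of a stream to each of $n$ receivers. Each receiver has its own packet erasure channel, whose state is a Markov process with success probability $\gamma$. Packets arrive at a fixed rate $\lambda<\gamma$. We ask how delay and computation must grow with $n$ if this throughput is to be kept.

The standard solution encodes blocks of $K$ packets with a rateless code. Yang and Shroff \cite{YS} found its limiting throughput as a function of $K/\log n$, and this limit is zero unless $K$ is at least of order $\log n$. They also point out that practical values of $K$ are limited by delay, computation and buffering. It is therefore important to know which of these costs come from the block structure and which are unavoidable.

Either of the first two costs can be removed alone. Linear-time block codes spend $O(1)$ operations per packet, with delay of order $\log n$. Moving window codes \cite{Wu} have bounded mean delay, with order $\log n$ operations per packet. We show that, if erasure bursts of every length are possible, no scheme keeps both costs bounded. However, bounded delay needs only $\log^*n+O(1)$ operations per packet, where $\log^*n$ is the number of times the logarithm must be applied to bring $n$ down to $1$.

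The reason is as follows. In any interval of $\ell$ slots, with $\ell$ at most a small multiple of $\log n$, an exponentially small but nonzero fraction of the receivers typically hears nothing. If the mean delay is bounded, most of these receivers must recover within $2^{O(\ell)}$ slots. The encoder must then handle the data at an age roughly between $\ell$ and $2^{O(\ell)}$. About $\log^*n$ such age ranges are disjoint, and each costs one operation per packet. To match this bound, we construct a layer of protection that costs just one further XOR per packet, plus overheads that are summable over all layers.

\subsection{Related Work}
The $\log n$ threshold for block codes is due to \cite{Swapna} and \cite{YS}. Online coding with per-slot feedback is developed in \cite{SSM}. The closest work is that of Wu \emph{et al.}\ \cite{Wu}, who achieve constant delay and constant feedback with $\Theta(\log n)$ encoding and decoding work. Their result is restated in Section~\ref{sec:reads}. In \cite{Su}, completion delay is traded against decoding work within families of random linear block codes. A streaming code with constant work per packet is proposed in \cite{Mettle}, where a positive failure probability is tolerated. We know of no earlier lower bound on encoding work that grows with $n$ and holds for all codes.

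Our proofs use several known ideas. The lower bounds adapt the overlap argument of Paterson, Fischer and Meyer \cite{PFM} and the information transfer method of P\u{a}tra\c{s}cu and Demaine \cite{PD}; see also \cite{CJS}. Those works concern a prescribed computation, whereas here the code is free and may react to feedback. Nested codes with summable redundancy go back to Elias \cite{Elias}. Each of our layers computes the checks of a Tanner code \cite{Tanner} and protects them with an erasure version of Spielman's code \cite{Spielman,AEL}. Iterated logarithms also occur in a different tradeoff, between the depth and size of circuits that encode block codes \cite{Gal}.

\subsection{Key Contributions}
For constant-rate traffic below capacity, and Markov channels that allow bursts of every length, we prove the following.
\begin{itemize}
\item For all $n$ and $k$, there is a code with $k+O(1)$ XORs per packet whose mean in-order delay is at most a constant times the $k$-times iterated logarithm of $n$. Its receivers do constant average work. (Theorem~\ref{th:code})
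\item Any scheme with mean delay $D$ needs $\log^*n-\log^*D-O(1)$ two-input operations per packet, even with nonlinear coding and full feedback. (Theorem~\ref{th:ops})
\item With a large constant workspace and content-independent memory accesses, we find the order of the optimal delay for every non-integer budget $\kappa>1$ of reads per packet. Each further read takes one more logarithm. (Theorem~\ref{th:reads})
\end{itemize}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:ops} and~\ref{sec:reads} state the results for operations and for reads, and Section~\ref{sec:ex} illustrates them. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:end} concludes.

\section{System Model}\label{sec:model}
The transmitter sends one packet per slot. Let $X_{ij}=1$ if receiver $i$ gets the packet of slot $j$, and $X_{ij}=0$ otherwise. As in \cite{YS}, the processes $\{X_{ij}\}_j$ are i.i.d.\ across receivers, and each is a Markov chain of finite order whose transition matrix $\Pi$ is irreducible and aperiodic. We take them to be stationary, with $\gamma=\Pr[X_{ij}=1]\in(0,1)$.

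We assume that the all-erasure state can follow itself. Then there is a constant $a>0$ such that
\begin{equation}\label{eq:burst}
q_\ell\triangleq\Pr[X_{i1}=\dots=X_{i\ell}=0]\ge 2^{-a\ell},\qquad \ell\ge1.
\end{equation}
This holds for memoryless channels and for Gilbert--Elliott channels that can stay in the bad state. Only the lower bounds use \eqref{eq:burst}.

Packet $m$ arrives at the start of slot $\lceil m/\lambda\rceil$, where $0<\lambda<\gamma$. A packet consists of $s$ symbols of $b$ bits each, and packet contents are independent and uniform. None of our constants depends on $s$ or $b$.

Let $\omega$ denote the entire realization of all $n$ channels, together with any randomness used by the scheme. It is independent of the packets. In the lower bounds, the transmitter and the receivers know $\omega$ in advance. This covers every form of channel feedback, and every header that is independent of packet contents. Our construction uses only the causal feedback stated in Theorem~\ref{th:code} and sequence numbers on retransmissions.

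\begin{definition}[Delay]
Receiver $i$ has decoded packet $m$ once only one value of that packet is consistent with $\omega$ and with what $i$ has received. Let $D_{im}\ge1$ count the slots from arrival to decoding, inclusive. The mean delay is
\[
\limsup_{m_0\to\infty}\frac1{nm_0}\sum_{i=1}^n\sum_{m=1}^{m_0}\E[D_{im}].
\]
The \emph{in-order} delay of packet $m$ runs until packets $1,\dots,m$ have all been decoded.
\end{definition}

We prove lower bounds for $D_{im}$ and upper bounds for the in-order delay, so the results hold for both notions.

\begin{definition}[Operation count]
Given $\omega$, the encoder evaluates a finite list of gates in each slot. A gate is any symbol-valued function of two operands. Each operand, and each transmitted symbol, is a constant, a symbol of a packet that has arrived, or the output of an earlier gate. The operation count is
\[
W=\limsup_{T\to\infty}\frac{\E[\text{number of gates in slots }1,\dots,T]}{s\lambda T}.
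\]
\end{definition}

One packet XOR per source packet contributes $1$ to $W$, and so does one packet multiply-and-add over $\mathbb F_{2^b}$. For $b=1$, $W$ is the Boolean circuit size per source bit. Work on coefficients and addresses, which does not touch packet contents, is not counted.

\begin{definition}[Read count]
In this second model the encoder has a workspace of $r$ packets and an unlimited memory of one-symbol cells. Packets arrive in the workspace and are transmitted from it. Computation in the workspace and writes to memory are free. A read copies a cell into the workspace. The times and addresses of all accesses may depend on $\omega$ but not on packet contents. The read count is
\[
R=\limsup_{T\to\infty}\frac{\E[\text{number of reads in slots }1,\dots,T]}{s\lambda T}.
\]
\end{definition}

For $x\ge1$ we write $\lg x=\max\{1,\log_2x\}$. Its $k$-fold iterate is $\lg^{(k)}x$, and $\log^*x=\min\{k\ge0:\lg^{(k)}x=1\}$.

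\section{Operations Needed for a Given Delay}\label{sec:ops}
We begin with the code. Its parameter $k$, the number of layers, may depend on $n$.

\begin{theorem}\label{th:code}
Let $0<\lambda<\gamma$ and $\eta\in(0,1)$. There is a constant $C$, depending only on the channel law, $\lambda$ and $\eta$, such that for all $n,k\ge1$ some scheme using only XORs of whole packets has all of the following properties.
\begin{enumerate}
\item Every packet has expected in-order delay at most $C\lg^{(k)}n$ at every receiver.
\item $W\le k+C$, and $R\le k+\eta$ with a workspace of $C$ packets.
\item Each receiver performs on average at most $C$ XORs per source packet.
\item The feedback is two bits per $\Theta(\lg n)$ slots, each being the OR of one bit from every receiver.
\item The expected time for a packet to reach all $n$ receivers is at most $C\lg n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
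See Section~\ref{pf:code}.
\end{IEEEproof}

The next theorem shows that this operation count is optimal up to an additive constant.

\begin{theorem}\label{th:ops}
Under \eqref{eq:burst}, there is a constant $C'=C'(a,\lambda)$ such that every scheme for $n$ receivers with mean delay at most $D<\infty$ satisfies
\[
W\ge\log^*n-\log^*D-C'.
\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:lower}.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
Let $W^*(n,D)$ be the infimum of $W$ over schemes with mean delay at most $D$. Under \eqref{eq:burst}, for fixed $\lambda\in(0,\gamma)$ there is a constant $D_0$ such that, uniformly for $D_0\le D\le n$,
\[
W^*(n,D)=\log^*n-\log^*D+O(1).
\]
\end{corollary}
\begin{IEEEproof}
Take $\eta=1/2$ and $D_0=C\ge1$ in Theorem~\ref{th:code}. For $k=\log^*n-\log^*(D/C)+1$ we have $\lg^{(k)}n\le D/C$. Since $\log^*(D/C)=\log^*D-O(1)$, this gives the upper bound. Theorem~\ref{th:ops} gives the lower bound.
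\end{IEEEproof}

The coefficient of $\log^*n$ is exactly one. The channel memory and the gap to capacity affect only $D_0$ and the additive constant. Theorem~\ref{th:ops} also has a consequence for a single link.

\begin{corollary}
Under \eqref{eq:burst}, an encoder that does not depend on the channel realization and has finite mean delay must have $W=\infty$, even for one receiver.
\end{corollary}
\begin{IEEEproof}
The same encoder serves any number of receivers with the same mean delay and the same $W$. Let $n\to\infty$ in Theorem~\ref{th:ops}.
\end{IEEEproof}

\section{Delay for a Given Number of Reads}\label{sec:reads}
Because of its additive constant, Corollary~\ref{cor:main} does not identify which iterated logarithm a given budget buys. When reads are counted, the thresholds can be located exactly.

\begin{theorem}\label{th:reads}
Assume \eqref{eq:burst}, and fix integers $k,r\ge1$ and $\eta\in(0,1)$. There is a constant $c=c(a,\lambda,k,r,\eta)>0$ such that every scheme for $n$ receivers with workspace $r$ and $R\le k+1-\eta$ has mean delay at least $c\lg^{(k)}n$.
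\end{theorem}
\begin{IEEEproof}
See Section~\ref{pf:lower}.
\end{IEEEproof}

\begin{corollary}\label{cor:stair}
Assume \eqref{eq:burst}. Fix $\lambda\in(0,\gamma)$, a non-integer $\kappa>1$, and a sufficiently large constant workspace. The optimal mean delay subject to $R\le\kappa$ is
\[
\Theta\big(\lg^{(\lfloor\kappa\rfloor)}n\big).
\]
\end{corollary}
\begin{IEEEproof}
Put $k=\lfloor\kappa\rfloor$. Use Theorem~\ref{th:code} with $\eta=\kappa-k$ and Theorem~\ref{th:reads} with $\eta=k+1-\kappa$.
\end{IEEEproof}

For comparison, here is the earlier result on bounded delay. We do not use it in our proofs.

\begin{theorem}[Theorems 2--4 in \cite{Wu}]
Consider identical memoryless channels, constant-rate traffic with $\lambda<\gamma$, and a sufficiently large field. Moving window network coding has mean delay bounded independently of $n$. Its average encoding and decoding costs are $\Theta(\log n)$ multiply-and-add operations per packet.
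\end{theorem}

Theorem~\ref{th:code} with $k=\max\{1,\log^*n\}$ keeps the mean delay bounded. It reduces the encoding cost to $\log^*n+O(1)$ and the decoding cost to $O(1)$, and it allows channel memory. The code of \cite{Wu} also has an exponential delay tail, uniformly in $n$, which we do not claim for ours.

\section{Examples}\label{sec:ex}
\subsection{Example 1}
For $k=1$, our scheme is a block code with $K=\Theta(\log n)$, the scaling identified in \cite{YS}. By Theorem~\ref{th:reads}, every encoder with constant workspace and $R\le1.99$ has mean delay $\Omega(\log n)$. At this budget, neither sliding windows nor per-slot feedback improve the order of the delay.

\subsection{Example 2}
For $k=2$ and large $n$, each block is divided into sub-blocks of $\Theta(\log\log n)$ packets with their own parities. A given receiver fails on a sub-block with probability at most $(\lg n)^{-20}$. It therefore rarely waits for the parities of the large block, and rarely processes them. The transmitter still has to produce them, because among $n$ receivers some will need them. This is why the cost of additional layers falls on the transmitter.

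\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{th:code}}\label{pf:code}
The proof rests on a tail bound and two coding lemmas. A \emph{word} is a bit string of a fixed length, and sums of words are XORs. Implied constants in the lemmas are absolute.

\begin{lemma}\label{lem:tail}
Suppose that, among $u$ events, any $x$ occur together with probability at most $q^x$. If $q\le\delta/(2e)$, then more than $\delta u$ of them occur with probability at most $2^{-\delta u}$.
\end{lemma}
\begin{IEEEproof}
For $x=\lfloor\delta u\rfloor+1$, the union bound gives $\binom uxq^x\le(euq/x)^x\le2^{-x}$.
\end{IEEEproof}

The next lemma is Spielman's recursion \cite{Spielman}, specialized to erasures.

\begin{lemma}\label{lem:sp}
There is $\alpha\in(0,1)$ such that, for every power of two $\mu$, some binary linear code maps $\mu$ words to $4\mu$ words and corrects any set of at most $\alpha\mu$ erasures. Encoding and decoding take $O(\mu)$ XORs.
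\end{lemma}
\begin{IEEEproof}
For even $v$, let each of $v$ inputs pick eight of $v/2$ checks at random, merging repeated picks. A set of $z$ inputs has fewer than $6z$ neighbors with probability at most $\binom{8z}{2z}(16z/v)^{2z}$. Multiplying by $\binom vz$ gives $(O(z/v))^z$. Hence, for small $\alpha$, some choice gives every set of $z\le\alpha v$ inputs at least $6z$ neighbors. At least $4z$ of these checks meet the set exactly once. Let $H_v$ map the inputs to the sums at the checks.

Suppose that at most $\alpha v$ inputs and at most $g$ sums are missing. Repeatedly solve any available sum that has one unknown. When this stops, at most $g/4$ inputs remain unknown, because every check that meets the remaining set exactly once must be missing.

Let $G_1$ be fourfold repetition, and set
\[
G_\mu(x)=(x,\,y,\,H_{2\mu}y),\qquad y=G_{\mu/2}(H_\mu x).
\]
Given at most $\alpha\mu$ erasures, the last part reduces the erasures in $y$ to at most $\alpha\mu/4$. By induction we recover $H_\mu x$. The procedure above, now with $g=0$, recovers $x$. The costs form a geometric series.
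\end{IEEEproof}

The \emph{syndrome} of a run of $2^d$ words $x_0,\dots,x_{2^d-1}$ consists of the $d+1$ checks of the extended Hamming code. These are the total sum and, for each binary digit, the sum of the words whose index has that digit equal to $1$. Any three distinct vectors $(1,v)$ with $v\in\mathbb F_2^d$ are linearly independent, so the syndrome recovers up to three missing words.

The syndrome of a run of $2^{d+1}$ words follows from those of its halves with $d+1$ XORs: add the two syndromes and append the total of the second half. The syndromes of \emph{all} aligned dyadic runs therefore cost at most $\sum_{d\ge0}(d+1)2^{-d-1}=2$ XORs per word. All layers will share this computation.

\begin{lemma}\label{lem:sketch}
Let $\Delta\le N$ be powers of two and let $\delta=2^{-10}\Delta^{-5}$. Cut $N$ words into consecutive chunks of $\Delta$ words. Each position can be assigned to one of $N/\Delta$ buckets so that the following holds. Define the \emph{sketch} to be the list of chunk syndromes and bucket sums. Then any set of at most $\delta N$ missing words can be recovered from the sketch and the other words with $O(N)$ XORs.
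\end{lemma}
\begin{IEEEproof}
Repeatedly complete a chunk with at most three unknowns or a bucket with one unknown. Each chunk and bucket is used at most once, so the cost is $O(N)$. The procedure can stall only on a nonempty set $S$ that meets every chunk in zero or at least four positions, and every bucket in zero or at least two.

Assign buckets independently and uniformly, and let $4\le z\le\delta N$. A set of size $z$ satisfying the chunk condition lies in at most $z/4$ chunks. We use $\sum_{i\le x}\binom vi\le(ev/x)^x$, which holds for real $0<x\le v$. The number of such sets is then at most
\[
\left(\frac{4eN}{\Delta z}\right)^{z/4}\left(\frac{e\Delta}4\right)^z.
\]
Reveal the buckets of such a set one position at a time. The bucket condition forces at least $z/2$ positions to land in a bucket already used. This has probability at most $2^z(z\Delta/N)^{z/2}$. The product of the two bounds is
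\[
\left(\frac{e^5\Delta^5z}{4N}\right)^{z/4}\le2^{-z}.
\]
Since $\sum_{z\ge4}2^{-z}<1$, some assignment admits no such set $S$ of size at most $\delta N$.
\end{IEEEproof}

The sketch has $N(\log_2\Delta+2)/\Delta$ words. Once the syndromes are known, it costs only one XOR per word.

\begin{IEEEproof}[Proof of Theorem~\ref{th:code}]
Implied constants may now depend on the channel law, $\lambda$ and $\eta$, but not on $n$ or $k$.

\emph{Step 1: frames and rounds.}
Fix $\lambda<\lambda'<\gamma'<\gamma$. Choose a power of two $M$ with $\lambda'M>\lambda(M+1)$ and $M\ge c_*/(\lambda\eta)$, where $c_*$ is the absolute constant of Step~3. Next choose a power of two $\Delta$ so large that
\begin{equation}\label{eq:Delta}
\frac{M(\log_2(4^c\Delta)+2)}{4^c\Delta}\le2^{-c-3}\quad\text{for all }c\ge1.
\end{equation}
Put $\delta_*=2^{-10}(16\Delta)^{-5}$ and $p=\min\{\delta_*,\alpha/4\}/(2e)$.

A \emph{frame} consists of $B$ consecutive slots. It carries one word of $B'=\lceil\lambda'B\rceil$ packets, encoded by a fixed binary $B\times B'$ matrix. A receiver \emph{loses} the frame if the rows it receives have rank less than $B'$.

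By the ergodic theorem, from each channel state the probability of fewer than $\gamma'B$ receptions tends to zero as $B\to\infty$. For a random matrix, a given set of at least $\gamma'B$ rows is rank deficient with probability at most $2^{B'-\gamma'B}$. Sum the loss probability over the finitely many states and average over the matrix. For large $B$ this yields a matrix with loss probability at most $p$ from every state. By the Markov property, a receiver loses any $x$ specified frames with probability at most $p^x$, even given the history before the first of them.

A \emph{round} consists of $M$ data frames and one spare frame. We take $B$ large enough that $MB'\ge\lambda(M+1)B+1$. The packets arriving in a round are padded with zeros at known positions and sent as the $M$ data words of the next round. The spare frame of round $t$ has \emph{class} $c\ge0$ if $t\equiv2^c\pmod{2^{c+1}}$.

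\emph{Step 2: layers.}
Let $\xi=\frac12\min\{\delta_*M,\alpha/32\}$. Choose a large constant $A\ge\max\{16\Delta,20/\xi\}$, and then a constant $y_0$ that is large in terms of all previous choices.

We may assume that $k=1$ or $\lg^{(k)}n\ge y_0$. Otherwise replace $k$ by the largest $k'\ge1$ with $\lg^{(k')}n\ge y_0$, or by $k'=1$ if there is none. Then $k'<k$ and $\lg^{(k')}n<2^{y_0}$, so the result for $k'$ implies the result for $k$.

Set $y_j=\lg^{(k+1-j)}n$ for $1\le j\le k$, and let $\langle x\rangle$ be the least power of two that is at least $x$. Layer $j$ has length and class
\[
L_j=\begin{cases}\langle Ay_j\rangle,&j\in\{1,k\},\\ \langle y_j^4\rangle,&1<j<k,\end{cases}
\qquad
c_j=\begin{cases}j+1,&j<k,\\1,&j=k.\end{cases}
\]
Put $\Delta_j=4^{c_j}\Delta$, $\delta_j=2^{-10}\Delta_j^{-5}$ and $\mu_j=2^{-c_j-3}L_j$.

If $k\ge2$, then $y_{j+1}=2^{y_j}$ and $y_j\ge y_0^j$. For large $y_0$ it follows that
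\begin{equation}\label{eq:size}
L_j\le2y_j^4\ \ (j\le k),\qquad L_{j+1}\ge y_{j+1}\ge2L_j\ \ (j<k).
\end{equation}
Since $1/\delta_j$ and $2^{c_j}$ grow only exponentially in $j$, we also have
\begin{equation}\label{eq:mid}
\delta_j\ge1/y_j,\qquad\alpha\mu_j\ge y_j^3\qquad(1<j<k).
\end{equation}
In all cases $L_j\ge\Delta_j\ge2^{c_j+3}$, so the lemmas apply with these parameters.

Layer $j$ cuts time into \emph{periods} of $L_j$ rounds. The $ML_j$ data words of a period form a \emph{block}. At the end of the period the transmitter forms the sketch of the block, with chunk size $\Delta_j$. By \eqref{eq:Delta}, the sketch fits into $\mu_j$ words. It is padded to that length and encoded by Lemma~\ref{lem:sp}. The resulting $4\mu_j$ words exactly fill the class-$c_j$ frames of the next period. We call the end of that next period the block's \emph{deadline}.

Class $0$ is used for retransmissions. At the deadline of a layer-$k$ block, the first feedback bit reports whether any receiver still lacks part of it. If so, its $N=ML_k$ words join a first-in first-out repair queue. In a layer-$k$ period that starts with a nonempty queue, the head word is sent in all $L_k/2$ class-$0$ frames. The second feedback bit reports whether any receiver lost all of these frames. If none did, the word leaves the queue. This establishes property~4.

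\emph{Step 3: encoder cost.}
A constant workspace holds the packets of two rounds, the current frame, the current repair word and some scratch words. It also suffices to compute the syndromes of runs of up to $\Delta$ words as the data arrive. Data words and syndromes are written to memory.

Each bucket sum is accumulated in the workspace, skipping the padding. This costs one read and at most one XOR per source packet per layer. The remaining reads are as follows.
\begin{itemize}
\item Syndromes of runs longer than $\Delta$ need at most
\[
M\sum_{d\ge\log_2\Delta}(d+1)2^{-d}=\frac{M(2\log_2\Delta+4)}{\Delta}
\]
word reads per round. This is at most $1$, by \eqref{eq:Delta} with $c=1$.
\item Encoding and sending a layer-$j$ sketch needs $O(\mu_j)$ word reads, or $O(2^{-c_j})$ per round. The constant here is absolute, and the $c_j$ are distinct.
\item Retransmission needs at most one word read per layer-$k$ period.
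\end{itemize}
These total at most $c_*$ words per round, for an absolute constant $c_*$. A word has at most $B$ packets, and a round brings $\lambda(M+1)B$ source packets on average. Hence $R\le k+c_*/(\lambda M)\le k+\eta$.

The XORs outside the bucket sums are those for the syndromes, the sketch encodings and the frame code. They total $O(1)$ per round. This proves property~2.

\emph{Step 4: failure probabilities.}
Fix a receiver. Call a layer-$j$ block \emph{good} if at most $\alpha\mu_j$ frames of its encoded sketch are lost and, in addition:
\begin{itemize}
\item for $j\in\{1,k\}$, at most a fraction $\delta_j$ of its data frames are lost;
\item for $1<j<k$, at most a fraction $\delta_j$ of the layer-$(j-1)$ blocks inside it are not good.
\end{itemize}
Other blocks are \emph{bad}. By Lemmas~\ref{lem:sp} and~\ref{lem:sketch} and induction on $j$, a good block is recovered by its deadline. Whether it is good depends only on the channel during its own period and the next.

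Let $p_j$ be the supremum of the probability that a layer-$j$ block is bad, given any history before its period. For $j\in\{1,k\}$ we have $c_j\le2$, so Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:direct}
p_j\le2^{-\delta_*ML_j}+2^{-\alpha L_j/32}\le2^{-\xi L_j}.
\end{equation}
We claim that
\begin{equation}\label{eq:pj}
p_j\le2^{-20y_j}\qquad(1\le j\le k).
\end{equation}
For $j\in\{1,k\}$ this follows from \eqref{eq:direct}. Let $1<j<k$ and assume it for $j-1$. Among any $x$ layer-$(j-1)$ blocks, at least $x/2$ have disjoint two-period windows. Successive conditioning shows that all $x$ are bad with probability at most $p_{j-1}^{x/2}$. By \eqref{eq:mid},
\[
p_{j-1}^{1/2}\le y_j^{-10}\le\delta_j/(2e).
\]
Moreover, $L_j/L_{j-1}\ge y_j^3$ by \eqref{eq:size}. Lemma~\ref{lem:tail} now gives $p_j\le2^{-y_j^2}+2^{-y_j^3}$, which proves \eqref{eq:pj}. In particular,
\begin{equation}\label{eq:sum}
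\sum_{j<k}p_jL_{j+1}^2\le4\sum_{j<k}y_{j+1}^{-12}=O(1).
\end{equation}

\emph{Step 5: the repair queue.}
In this step, periods and blocks are those of layer $k$. Call period $h$ \emph{troubled} if, for some receiver, block $h$ is bad or all class-$0$ frames of period $h$ are lost. Given the earlier history of all channels, this has probability at most
\[
n\big(2^{-\xi L_k}+p^{L_k/2}\big)\le2^{-\xi L_k/2},
\]
because $L_k\ge(20/\xi)\lg n$. As in Step~4, any $x$ specified periods are all troubled with probability at most $2^{-\xi L_kx/4}$. Put $\rho=4eN2^{-\xi L_k/4}$. For large $A$ we have $\rho\le1/2$.

Let $V_h$ be the least $v\ge0$ such that no word of blocks $1,\dots,h$ is in the queue at the end of period $h+1+v$. At that time every receiver has all these blocks. Set $V_h=0$ for $h\le0$.

Suppose that $V_h>v$. Then for some $g\le h$ the queue is empty at the end of period $g$ and nonempty at the ends of periods $g+1,\dots,h+1+v$. Let $u=h+v+2-g\ge v+2$, and suppose that $x$ of the $u$ periods $g,\dots,h+1+v$ are troubled. After period $g$, at most $Nx$ words have entered the queue and at least $u-2-x$ have left. Thus $(N+1)x\ge u-1$, which implies $x\ge u/(4N)$. The union bound used in Lemma~\ref{lem:tail} gives
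\[
\Pr[V_h>v]\le\sum_{u\ge v+2}\rho^{\lceil u/(4N)\rceil}.
\]
Summing over $v$ yields $\E[V_h]\le16N^2\sum_{x\ge1}x\rho^x\le64N^2\rho$. Since $\rho$ decays exponentially in $L_k$,
\begin{equation}\label{eq:V}
L_k\,\E[V_h]=O(1).
\end{equation}
A word of block $h$ reaches everyone within $(2+V_h)L_k$ rounds. This proves property~5.

\emph{Step 6: delay and receiver cost.}
Fix a receiver and a round $t$, lying in layer-$k$ period $h$. Let $P_j$ consist of the layer-$j$ period containing $t$ and its predecessor, and let $P_{k+1}$ contain all rounds. For $j<k$, let $E_j$ be the event that some layer-$j$ block inside $P_{j+1}$ is bad. Then $\Pr[E_j]\le2L_{j+1}p_j$. Let $E_k$ be the event $V_{h-2}+V_h>0$.

We claim that if none of $E_j,\dots,E_k$ occurs, then the data of every round $t'\le t$ are known by the end of round $t+2L_j$. Take the least $i\ge j$ with $t'\in P_{i+1}$.
\begin{itemize}
\item Suppose $i=j$. If $j<k$, the layer-$j$ block of $t'$ is good. If $j=k$, then $V_h=0$. Either fact gives the claim.
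\item Suppose $i>j$. Then $t'\notin P_i$, so the deadline of its layer-$i$ block precedes round $t$. If $i<k$, that block is good. If $i=k$, then $V_{h-2}=0$. In both cases the data are known before round $t$.
\end{itemize}

The number of rounds after $t$ until all data up to round $t$ are known is therefore at most
\[
2L_1+\sum_{j<k}2L_{j+1}\mathbf 1(E_j)+3L_k(V_{h-2}+V_h).
\]
By \eqref{eq:sum} and \eqref{eq:V}, its expectation is at most $2L_1+O(1)=O(\lg^{(k)}n)$. Rounds have constant length, and a packet is sent in the round after it arrives. Property~1 follows.

Finally, the receiver runs the decoder for a block only if part of the block is missing at its deadline. For a layer $j\ge2$ this requires a bad layer-$(j-1)$ block inside it, which has probability at most $L_jp_{j-1}$. A run costs $O(1)$ XORs per word of the block, so by \eqref{eq:sum} these layers cost $O(1)$ per packet in total. Layer~$1$ and the frame code also cost $O(1)$ per packet. This proves property~3.
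\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{th:ops} and~\ref{th:reads}}\label{pf:lower}
We treat the two cost models together. Fix $\omega$ and a horizon $T$. We describe the encoder's activity in slots $1,\dots,T$ by \emph{wires}. A wire carries one symbol from a start slot to an end slot, and its \emph{length} is their difference.

In the read model, each read gives a wire from the slot in which the cell was last written to the slot of the read. Initial memory contents are constants written at time $0$.

In the operation model, we date each constant by $0$, each source symbol by its arrival slot, and each gate by the later of the dates of its operands. A gate gives one wire, which carries its older operand (either one in a tie) from that operand's date to the gate's date. A transmitted symbol gives a wire from its date to the slot in which it is sent. In this model we put $r=0$.

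Let $\mathcal N=\limsup_{T\to\infty}\E[\text{number of wires}]/(s\lambda T)$. In the respective models,
\begin{equation}\label{eq:wires}
\mathcal N\le R,\qquad\mathcal N\le W+1/\lambda.
\end{equation}

For positive integers $\ell,\tau$ and $\ell\le t\le T-\tau$, let $I_t$ be the interval of slots $(t-\ell,t]$. Let $K_t$ be the number of packets arriving in $I_t$. Let $\mathcal C_t$ be the set of wires that start in $I_t$ and end in $(t,t+\tau]$.

\begin{lemma}\label{lem:cut}
Fix $\omega$, and suppose that receiver $i$ loses every slot of $I_t$. Among the packets arriving in $I_t$, the expected number that $i$ decodes by slot $t+\tau$ is at most $r+|\mathcal C_t|/s$.
\end{lemma}
\begin{IEEEproof}
Let $U$ be the packets arriving in $I_t$, and $U'$ the other packets arriving by slot $T$. Let $Y$ consist of the symbols on $\mathcal C_t$ and, in the read model, the workspace at the end of slot $t$.

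We claim that every symbol sent outside $I_t$ by slot $t+\tau$ is a function of $(U',Y)$. Symbols sent before $I_t$ depend only on $U'$. In the read model, replay the encoder from the end of slot $t$. Each cell it reads was last written before $I_t$, during $I_t$, or during the replay. Its content is then given by $U'$, by $Y$, or by the replay, respectively.

In the operation model, take the gates dated in $(t,t+\tau]$ in their order of evaluation. One operand of such a gate has the same date as the gate, so it belongs to $U'$ or is known by induction. The other is dated before $I_t$, is carried by a wire of $\mathcal C_t$, or is dated in $(t,t+\tau]$. It is known in each case. The same three cases apply to a transmitted symbol, which proves the claim.

Measure entropy in units of $sb$ bits. Since $U$ is independent of $U'$,
\[
H(U\mid U',Y)\ge K_t-r-|\mathcal C_t|/s.
\]
By the claim, $(U',Y)$ determines everything that $i$ has received. It thus determines which packets $i$ has decoded, and their values. Hence $H(U\mid U',Y)$ is at most the expected number of undecoded packets in $U$.
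\end{IEEEproof}

\begin{lemma}\label{lem:scales}
Let the mean delay be at most $D<\infty$. Let $\varepsilon_1,\dots,\varepsilon_{J+1}\in(0,1/2]$ satisfy $\sum_{j\le J}\varepsilon_j\le1$. Let $\ell_1$ be a positive integer with $r/(\lambda\ell_1)\le\varepsilon_j$ for all $j\le J$. Define
\begin{equation}\label{eq:scales}
\tau_j=\left\lceil\frac{2D\,2^{a\ell_j}}{\varepsilon_j}\right\rceil,\qquad
\ell_{j+1}=\left\lceil\frac{\ell_j+\tau_j}{\varepsilon_{j+1}}\right\rceil.
\end{equation}
If $\ell_{J+1}\le n$, then $\mathcal N\ge J-\sum_{j\le J}(j+2)\varepsilon_j$.
\end{lemma}
\begin{IEEEproof}
First consider a single pair $(\ell,\tau)$. The number $Z_t$ of receivers that lose all of $I_t$ is binomial with parameters $n$ and $q_\ell$. Chebyshev's inequality gives $\Pr[Z_t<nq_\ell/2]\le4/(nq_\ell)$. Put
\[
F_t=\sum_{i=1}^n\ \sum_{m\text{ arriving in }I_t}\Pr[D_{im}>\tau\mid\omega].
\]
If $Z_t\ge nq_\ell/2$, one of these $Z_t$ receivers contributes at most $2F_t/(nq_\ell)$ to this sum. Applying Lemma~\ref{lem:cut} to that receiver gives
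\begin{equation}\label{eq:one}
\frac{|\mathcal C_t|}s\ge K_t\mathbf 1(Z_t\ge nq_\ell/2)-\frac{2F_t}{nq_\ell}-r.
\end{equation}
The inequality is trivial when the indicator is zero.

Each packet belongs to at most $\ell$ of the intervals $I_t$, and all but a bounded number belong to exactly $\ell$. Hence $\sum_tK_t=\ell\lambda T+o(T)$ as $T\to\infty$, and Markov's inequality gives
\[
\sum_t\E[F_t]\le\ell n\lambda T(D+o(1))/\tau.
\]
A wire of length $d$ lies in at most $\min\{d,\ell\}$ of the sets $\mathcal C_t$, and in none if $d\ge\ell+\tau$. Give it the weight
\[
w(d)=\min\{d/\ell,1\}\,\mathbf 1(d<\ell+\tau).
\]
Taking expectations in \eqref{eq:one}, summing over $t$ and dividing by $\ell\lambda T$, we obtain
\begin{equation}\label{eq:weight}
\liminf_{T\to\infty}\frac{\E[\text{total weight}]}{s\lambda T}
\ge1-\frac4{nq_\ell}-\frac{2D}{\tau q_\ell}-\frac r{\lambda\ell}.
\end{equation}

Now let $w_j$ be the weight for $(\ell_j,\tau_j)$, where $j\le J$. We have $D\ge1$ and $n\ge\ell_{j+1}\ge2\tau_j$. By \eqref{eq:burst} and \eqref{eq:scales}, each of the three error terms in \eqref{eq:weight} is then at most $\varepsilon_j$.

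Set $\theta_j=1-\sum_{j<i\le J}\varepsilon_i\in[0,1]$. We claim that $\sum_{j\le J}\theta_jw_j(d)\le1$ for every $d$. Let $j$ be the first index with $d<\ell_j+\tau_j$; if there is none, the sum is zero. For $i<j$ we have $w_i(d)=0$. For $i>j$ we have $w_i(d)\le(\ell_{i-1}+\tau_{i-1})/\ell_i\le\varepsilon_i$. The sum is thus at most $\theta_j+\sum_{j<i\le J}\varepsilon_i=1$. Consequently,
\[
\mathcal N\ge\sum_{j\le J}\theta_j(1-3\varepsilon_j)\ge J-\sum_{j\le J}(j+2)\varepsilon_j.
\]
\end{IEEEproof}

To count the scales we use one elementary fact. Let $a'\ge2$ and $z_j=2a'\ell_j$. Since $2a'\le z_j\le2^{z_j/2}$,
\begin{equation}\label{eq:growth}
\ell_{j+1}\le2^{a'\ell_j}\quad\Longrightarrow\quad z_{j+1}\le2^{z_j}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ops}]
Take $r=0$, $\varepsilon_j=2^{-j}$ and $\ell_1=\lceil D\rceil$ in \eqref{eq:scales}. If $\ell_1>n$, then $D>n$ and there is nothing to prove. Otherwise let $J\ge0$ be the largest index with $\ell_{J+1}\le n$. Since $\sum_{j\ge1}(j+2)2^{-j}=4$, Lemma~\ref{lem:scales} and \eqref{eq:wires} give
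\[
W\ge J-4-1/\lambda.
\]
Because $\ell_j\ge\max\{j,D\}$, the recursion \eqref{eq:scales} implies $\ell_{j+1}\le2^{a'\ell_j}$ with $a'=a+6$. Also $n<\ell_{J+2}\le z_{J+2}$. By \eqref{eq:growth},
\[
\log^*n\le\log^*z_1+J+1\le\log^*D+J+O(1),
\]
where the constant depends only on $a$. The two displays prove the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:reads}]
Let $D$ be the mean delay, which we may assume to be finite. Take $J=k+1$ and
\[
\varepsilon_j=\varepsilon=\frac{\eta}{2(k+1)(k+3)},\qquad \ell_1=\left\lceil\frac r{\lambda\varepsilon}\right\rceil.
\]
If $\ell_{k+2}\le n$, Lemma~\ref{lem:scales} and \eqref{eq:wires} give $R\ge k+1-\eta/2$, contrary to the hypothesis. Hence $n<\ell_{k+2}$.

Since $\ell_1$ is a constant, $D\le\ell_2=O(D)$. For $j\ge2$ we have $D\le\ell_j$, so $\ell_{j+1}\le2^{a'\ell_j}$ for a constant $a'=a'(a,\varepsilon)\ge2$. Applying \eqref{eq:growth} for $j=2,\dots,k+1$ yields
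\[
\lg^{(k)}n\le\lg^{(k)}z_{k+2}\le z_2=O(D).
\]
The implied constant depends only on $a,\lambda,k,r$ and $\eta$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
We studied constant-rate broadcast below capacity over independent Markov erasure channels with bursts of every length. In this setting, mean delay $D\in[D_0,n]$ costs $\log^*n-\log^*D+O(1)$ encoding operations per packet. Throughput, delay and encoding work therefore cannot all be independent of the number of receivers, although the average work of each receiver can be. In the read model, the $\log n$ delay of block codes is optimal for budgets strictly between one and two reads per packet, and each further read takes another logarithm.

Our costs are long-run averages. The constants in the construction are large, and its graphs are obtained by the probabilistic method, so a practical design would need further work. Corollary~\ref{cor:stair} also leaves open the order of the delay when the read budget is exactly an integer.

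\end{document}
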